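# Interleaved k-means++: The Price of Optimizing While Seeding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-means++ algorithm draws all of its centers first and runs Lloyd's method afterwards. We ask what happens if Lloyd's method is run after every draw. Although each added step can only lower the current cost, the approximation guarantee is lost. The expected ratio is unbounded for five centers in the plane, and in higher dimensions it stays unbounded even if $2^{\Omega(k)}$ centers may compete against the optimal $k$. Nevertheless, on every data set, $O(k)$ centers give a $(2+\varepsilon)$-approximation with probability $1-e^{-\Omega(k)}$, for any fixed $\varepsilon>0$. Neither the factor 2 nor the linear number of extra centers can be improved. The proof applies from any starting clustering, and it extends to global k-means and to swap-based local search.

## 1 Introduction

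In the k-means problem, we must place $k$ centers among $n$ points of $\mathbb{R}^d$ so that the potential $\phi$, the total squared distance from the points to their nearest centers, is small. Write $\mathrm{OPT}_k$ for the least possible value. The standard approach is the k-means++ algorithm of Arthur and Vassilvitskii [3]. It draws centers one at a time, each point being picked in proportion to its current cost, and then improves them with Lloyd's method [13]. Its expected potential is $O(\log k)\cdot\mathrm{OPT}_k$.

This guarantee is proved for the draws alone, and it survives Lloyd's method because that method never increases $\phi$. It is then tempting to run Lloyd's method after every draw, so that each new center is chosen against an optimized clustering. We call this *interleaved k-means++*. It is the one-candidate case of the global k-means++ heuristic [17], a randomized form of the widely used global k-means algorithm [12].

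In this paper, we ask whether interleaving is safe. Let $\phi_t$ be the potential of interleaved k-means++ once it has $t$ centers. Our first result is that the usual guarantees fail.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following hold for every $R$, on data sets with $\mathrm{OPT}_k>0$.*

*(a) For $k=5$, some planar data set has $\Pr[\phi_5>R\cdot\mathrm{OPT}_5]\ge c$.*

*(b) For every $k$ divisible by 5, some planar data set has $\Pr[\phi_t>R\cdot\mathrm{OPT}_k]\ge 1-2e^{-ck}$ for all $t\le(1+c)k$.*

*(c) For every $k\ge 22$, some data set has $E[\phi_t]>R\cdot\mathrm{OPT}_k$ for all $t<2^{k/7}$.*

By comparison, ordinary k-means++ has a constant expected ratio with $(1+c)k$ centers, for any fixed $c>0$ [19, 14]. The difference is that Lloyd's method can take a useful center and abandon it on an outlier, and it can be made to do so again and again.

Our second result is that long runs of this kind are exponentially unlikely on every input.

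**Theorem 1.2.** *For any data set, any $k$ and any $0<\varepsilon\le1$, interleaved k-means++ with $t=O(k\varepsilon^{-2}\log(2/\varepsilon))$ centers satisfies $\phi_t\le(2+\varepsilon)\mathrm{OPT}_k$ with probability at least $1-e^{-k}$.*

Together, the theorems show that interleaving costs $\Theta(k)$ extra centers if we want a constant ratio with high probability. We also show that the factor 2 is optimal.

The proof of Theorem 1.2 uses nothing about how the current centers were obtained. As a result, it also shows that global k-means is $(2+\varepsilon)$-competitive with $O(k\log(2/\varepsilon))$ centers. Likewise, $O(k)$ sampled swaps, combined with Lloyd iterations, turn *any* $k$ centers into a 27-approximation with exactly $k$ centers.

### 1.1 Related work

The worst case of ordinary k-means++ is now well understood. Makarychev, Reddy and Shan [14] improved the bound of [3] to $5(\ln k+2)$, and Reddy [16] determined the exact ratio, which is $2\ln k+O(1)$. Aggarwal, Deshpande and Kannan [1] and Wei [19] obtained constant ratios with $O(k)$ centers. Grunau et al. [8] proved a polylogarithmic bound for the greedy variant with a fixed number of candidates. These analyses rely on centers staying where they were drawn.

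Global k-means was introduced by Likas, Vlassis and Verbeek [12], and global k-means++ by Vardakas and Likas [17]. The best bound we know that applies to such algorithms comes from the argument that one new center removes an $\Omega(1/k)$ fraction of the excess potential; see Hsu and Telgarsky [9], who also reach the factor $2+\varepsilon$. From an initial potential $\phi_0$, this gives a constant ratio after $O(k\log(\phi_0/\mathrm{OPT}_k))$ additions, which is not bounded by any function of $k$. We remove the logarithm.

For swap-based search, Lattanzi and Sohler [11] showed that $O(k\log\log k)$ sampled swaps after k-means++ give a constant ratio. Choo et al. [6] reduced this to $O(k)$ swaps, Beretta et al. [5] brought the single-swap ratio below 27, and Conrads et al. [7] combined the swaps with Lloyd iterations. These bounds on the number of swaps assume a k-means++ start. Ours does not, although each of our rounds pays for a Lloyd iteration.

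We borrow several ideas. Choo et al. observed that sampling makes faster progress when the cost is concentrated on few clusters. Ostrovsky et al. [15] showed that a large gap between $\mathrm{OPT}_{k-1}$ and $\mathrm{OPT}_k$ separates the optimal centers and makes Lloyd-type steps effective. Our Lemmas 3.2 and 3.3 adapt that reasoning to data with no such gap. The counter in Section 4.3 is in the spirit of the constructions used to slow down Lloyd's method [2, 18].

## 2 Preliminaries

Let $\mathcal X$ be a finite multiset in $\mathbb{R}^d$. Given centers $\mathcal C$, let $D(x)$ be the distance from $x$ to the nearest one. For $A\subseteq\mathcal X$, write $\phi(A)=\sum_{x\in A}D(x)^2$, and put $\phi=\phi(\mathcal X)$. A *$D^2$ draw* selects $x\in\mathcal X$ with probability $D(x)^2/\phi$.

For nonempty $A$, let $\mu_A$ be its centroid and let $V(A)=\sum_{y\in A}\|y-\mu_A\|^2$. The following identities are standard [3, Lemmas 2.1 and 3.1].

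**Lemma 2.1.** *For every point $z$, we have $\sum_{y\in A}\|y-z\|^2=V(A)+|A|\,\|z-\mu_A\|^2$. The average of this quantity over $z\in A$ is $2V(A)$.*

### 2.1 Lloyd's method

A *Lloyd iteration* assigns each point to its nearest center, with ties going to the oldest center. The points assigned to a center form its *cell*. Each center then moves to the centroid of its cell, or stays in place if the cell is empty. By Lemma 2.1, this never increases $\phi$.

### 2.2 The interleaved algorithm

Interleaved k-means++ works as follows.

1. Place one center at the centroid of $\mathcal X$. (Any single seed moves there in one iteration.)
2. Add a center chosen by a $D^2$ draw.
3. Perform Lloyd iterations until the centers stop moving.
4. Return to Step 2, unless there are $t$ centers or $\phi=0$.

Our lower bounds concern this algorithm. Our upper bound allows much more. A *round* starts from centers $\mathcal C$ and makes a $D^2$ draw $x$. It may then end with *any* centers whose potential is at most the potential after one Lloyd iteration from $\mathcal C\cup\{x\}$. If $\phi=0$, a round does nothing. Steps 2 and 3 form a round, even if Step 3 is cut short after one iteration.

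## 3 Interleaving is O(1)-competitive after O(k) rounds

This section proves the following stronger form of Theorem 1.2.

**Theorem 3.1.** *Let $0<\varepsilon\le1$ and $G=196k+2k\ln(400/\varepsilon)+1$. From any nonempty set of centers, the potential after $t\ge512G/\varepsilon^2$ rounds exceeds $(2+\varepsilon)\mathrm{OPT}_k$ with probability at most $e^{-\varepsilon^2t/2048}$.*

There are two parts to the argument. First, we show that either a Lloyd iteration removes a constant fraction of the potential, or much of the potential lies in a few clusters, where a draw is effective. Here "few" is the number of values $\mathrm{OPT}_i$ within a constant factor of $\phi$. Second, we charge the rounds to these values, each of which is relevant only while $\phi$ falls by a constant factor.

We begin with the effect of a draw. For $x\in A$, define
$$g_A(x)=\phi(A)-\sum_{y\in A}\|y-x\|^2 .$$
Adding $x$ as a center lowers $\phi$ by at least $g_A(x)$. The numbers $R_A$ in the next lemma will be zero until Section 5.

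**Lemma 3.1.** *Consider $u$ disjoint nonempty sets $A\subseteq\mathcal X$, with numbers $R_A\ge0$, and suppose*
$$0<\Delta\le\sum_A\big(\phi(A)-2V(A)-R_A\big).$$
*With probability at least $\Delta^2/(16\phi^2)$, a $D^2$ draw $x$ lies in one of these sets $A$ and satisfies $g_A(x)\ge R_A+\Delta/(2u)$.*

*Proof.* For $x\in A$, put $f(x)=\max\{0,\ g_A(x)-R_A-\Delta/(2u)\}$, and let $Y$ be the set where $f>0$. By Lemma 2.1, the average of $g_A$ over $A$ is $\phi(A)-2V(A)$. Hence
$$\sum_A\frac1{|A|}\sum_{x\in A}f(x)\ge\frac\Delta2 .$$
On the other hand, $\|x-y\|\ge|D(x)-D(y)|$ gives
$$g_A(x)\le2D(x)\sum_{y\in A}D(y)\le2D(x)\sqrt{|A|\,\phi(A)} .$$
Since $f\le g_A$ on $A\cap Y$, the Cauchy–Schwarz inequality yields
$$\frac\Delta2\le2\sum_A\sum_{x\in A\cap Y}D(x)\sqrt{\frac{\phi(A)}{|A|}}\le2\sqrt{\phi(Y)\,\phi}.$$
The draw lies in $Y$ with probability $\phi(Y)/\phi\ge\Delta^2/(16\phi^2)$. ∎

Now fix centers $\mathcal C$ with $\phi>0$. We compare them with an optimal clustering whose size depends on $\phi$. Define
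$$j=\min\{i\ge1:\mathrm{OPT}_i\le\phi/400\},\qquad m=\#\{i\ge1:\phi/400<\mathrm{OPT}_i\le450\phi\}.$$
Every index counted by $m$ is smaller than $j$.

Fix an optimal clustering with $j$ centers. As $j$ is minimal, it has $j$ nonempty clusters $A$, with distinct centers $\mu_A$. For $y\in A$, let $e(y)=\|y-\mu_A\|$, which is the distance from $y$ to the nearest optimal center. Since $D(\mu_A)\le D(y)+e(y)$, Minkowski's inequality gives
$$\sum_A|A|\,D(\mu_A)^2\le\Big(\sqrt\phi+\sqrt{\mathrm{OPT}_j}\Big)^2. \tag{3.1}$$

Let $s_A$ be the distance from $\mu_A$ to the nearest other optimal center, with $s_A=\infty$ if $j=1$. Call $y\in A$ *secure* if $D(y)+e(y)\le s_A/10$, and let $U$ be the set of points that are not secure. A Lloyd iteration takes care of all secure points at once.

**Lemma 3.2.** *For any $\mathcal C'\supseteq\mathcal C$, the potential after one Lloyd iteration from $\mathcal C'$ is at most $\mathrm{OPT}_j+\frac{25}{16}\phi(U)$.*

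*Proof.* The closed balls of radius $s_A/10$ about the points $\mu_A$ are disjoint. For $c\in\mathcal C'$, put $\pi(c)=\mu_A$ if $c$ lies in the ball about $\mu_A$, and $\pi(c)=c$ if it lies in none. Let $c(y)\in\mathcal C'$ be the center to which $y$ is assigned, so that $\|y-c(y)\|\le D(y)$. A cell is served at least as well by its centroid as by any other point. The new potential is therefore at most $\sum_y\|y-\pi(c(y))\|^2$.

Let $y\in A$. If $y$ is secure, then $\|c(y)-\mu_A\|\le s_A/10$, and its term is $e(y)^2$.

Now let $y\in U$. Its term is $e(y)^2$ if $\pi(c(y))=\mu_A$, and at most $D(y)^2$ if $\pi(c(y))=c(y)$. Otherwise $\pi(c(y))=\mu_B$ for some $B\ne A$. In that case,
$$s_B\le\|y-\mu_B\|+e(y)\le2\|y-\mu_B\|,$$
and so $D(y)\ge\|y-\mu_B\|-s_B/10\ge\frac45\|y-\mu_B\|$. The term is then at most $\frac{25}{16}D(y)^2$. Summing over $y$ completes the proof. ∎

Call a cluster $A$ *crowded* if $s_A\le20D(\mu_A)$. We next show that the crowded clusters account for nearly all of the remaining potential, and that there are few of them.

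**Lemma 3.3.** *We have $\phi(U)\le9\,\mathrm{OPT}_j+\sum_{A\text{ crowded}}\phi(A)$, and at most $2m$ clusters are crowded.*

*Proof.* The points with $D(y)\le3e(y)$ contribute at most $9\,\mathrm{OPT}_j$. If $y\in U\cap A$ has $D(y)>3e(y)$, then
$$s_A<10\big(D(y)+e(y)\big)\le\tfrac{40}3D(y)\qquad\text{and}\qquad D(\mu_A)\ge D(y)-e(y)\ge\tfrac23D(y).$$
So $A$ is crowded, which proves the first claim.

Suppose $u\ge1$ clusters are crowded, so that $j\ge2$. Order the pairs of optimal centers by distance, breaking ties arbitrarily, and join each center to its nearest neighbor in this order. The resulting graph is a forest, because the last edge of a cycle would be chosen by neither endpoint.

Color the forest properly with two colors. One color contains $h\ge u/2$ centers of crowded clusters. Delete these $h$ centers, and send each of their clusters to its chosen neighbor, which has the other color. By Lemma 2.1 and (3.1), the cost rises by at most
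$$\sum_{A\text{ crowded}}|A|s_A^2\le400\sum_A|A|\,D(\mu_A)^2\le400\left(\tfrac{21}{20}\right)^2\phi=441\phi .$$
Thus $\mathrm{OPT}_{j-h}\le450\phi$. All of the indices $j-h,\dots,j-1$ are then counted by $m$, and $u\le2h\le2m$. ∎

These lemmas combine to bound the progress of one round.

**Lemma 3.4.** *Let $\phi'$ be the potential after a round from $\mathcal C$. If $m=0$, then $\phi'\le16\,\mathrm{OPT}_j$. If $m\ge1$, then $\phi'\le\left(1-\frac1{16m}\right)\phi$ with probability at least $1/256$.*

*Proof.* If $m=0$, Lemma 3.3 gives $\phi(U)\le9\,\mathrm{OPT}_j$. Lemma 3.2 then gives $\phi'\le(1+\frac{225}{16})\mathrm{OPT}_j\le16\,\mathrm{OPT}_j$.

Let $m\ge1$. If $\phi(U)\le\phi/2$, then Lemma 3.2 gives $\phi'\le(\frac1{400}+\frac{25}{32})\phi<\frac{15}{16}\phi$, whichever point is drawn. Otherwise, Lemma 3.3 gives
$$\sum_{A\text{ crowded}}\big(\phi(A)-2V(A)\big)\ge\frac\phi2-11\,\mathrm{OPT}_j\ge\frac\phi4. \tag{3.2}$$
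Apply Lemma 3.1 to the $u\le2m$ crowded clusters, with $\Delta=\phi/4$. With probability at least $1/256$, the draw alone lowers the potential by at least $\phi/(8u)\ge\phi/(16m)$. ∎

It remains to count the rounds.

*Proof of Theorem 3.1.* Call a round *early* if it starts with $\phi>400\,\mathrm{OPT}_k$. In an early round, $j\le k$. Call such a round *good* if the inequality of Lemma 3.4 holds. We claim that at most $196k$ early rounds are good.

The index $j$ never decreases. After a round with $m=0$, either $\phi'=0$, or $\mathrm{OPT}_j>\phi'/400$ and $j$ has increased. Hence at most $k$ early rounds have $m=0$.

Let each good early round with $m\ge1$ charge $1/m$ to each index counted by $m$. These indices are all smaller than $k$. The rounds that charge a fixed index $i$ all start with
$$\mathrm{OPT}_i/450\le\phi<400\,\mathrm{OPT}_i ,$$
and each lowers $\ln\phi$ by at least one sixteenth of its charge to $i$. Treating the last of them separately, the total charge to $i$ is at most $16\ln(180000)+1<195$. This proves the claim.

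Call a round *late* if it starts with $(2+\varepsilon)\mathrm{OPT}_k<\phi\le400\,\mathrm{OPT}_k$. Apply Lemma 3.1 to all clusters of an optimal $k$-clustering, with $\Delta=\phi-2\,\mathrm{OPT}_k\ge\varepsilon\phi/3$. With probability at least $\varepsilon^2/144$, the round multiplies $\Delta$ by at most $1-\frac1{2k}$, in which case we call it good. At most $2k\ln(400/\varepsilon)+1$ late rounds are good.

Declare every other round good. Given the past, each round is then good with probability at least $p=\varepsilon^2/256$. If the final potential exceeds $(2+\varepsilon)\mathrm{OPT}_k$, all $t$ rounds were early or late, so at most $G\le pt/2$ were good. By the Chernoff bound, this has probability at most $e^{-pt/8}$. ∎

Taking $\varepsilon=1$, we also find that $O(k+\log(\phi_0/\mathrm{OPT}_k))$ rounds give a constant *expected* ratio. By Theorem 1.1(c), the second term cannot be dropped.

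The Lloyd iteration in the definition of a round is essential. Take $k\ge2$ distant points, each with a center at distance $\delta$. A draw removes only a $1/k$ fraction of the potential. An adversary could then restore the same picture with $\delta\sqrt{1-1/k}$ in place of $\delta$, without raising $\phi$, and could repeat this forever.

## 4 Lower bounds

We now prove Theorem 1.1. Our data sets consist of *sites*, each repeated many times. The multiplicities are so different that centroids can be computed by inspection.

### 4.1 Scripted runs

A *layout* is a finite set of distinct sites, divided into ranks from heaviest to lightest. Each site is either *main* or *dust*, and all dust ranks are lighter than all main ranks. An *ideal iteration* is a Lloyd iteration in which each center moves to the mean of the heaviest-ranked sites in its cell.

A *script* is a finite sequence of main sites. Its *ideal run* starts with one center at the mean of the heaviest rank. For each scripted site in turn, it adds a center there and performs ideal iterations until the assignment stops changing. The script is *clean* if this run is finite, no cell is ever empty, and no site ever has two nearest centers.

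**Lemma 4.1.** *Given a layout with $k$ main sites and a clean script, there are data sets $\mathcal X_N$, for $N=1,2,\dots$, and constants $p,a,b>0$ independent of $N$, such that:*

*(i) with probability at least $p$, interleaved k-means++ follows the script and makes the same assignments as the ideal run;*

*(ii) $\mathrm{OPT}_k\le b$;*

*(iii) whenever two main sites share a cell, $\phi\ge aN$.*

*Proof.* Suppose there are $h$ ranks and $S$ sites, and the layout has diameter $\Lambda$. Give each site of the $i$th rank multiplicity $W^{h-i}$, and then multiply the multiplicities of the main sites by $N$. Claim (ii) follows by placing centers at the main sites. Claim (iii) holds because one center cannot be close to two distinct sites.

Choose $\eta>0$ so that, throughout the ideal run, each site's nearest center is closer than every other center by more than $2\eta$. The true centroid of any set of sites is within $S\Lambda/W$ of its ideal mean. Fix an integer $W>S\Lambda/\eta$. By induction, as long as the draws follow the script, every center is within $\eta$ of its ideal position, and the assignments agree.

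When a scripted site is added, it is at distance zero from the new center. It is therefore more than $2\eta$ from all older ideal centers, and more than $\eta$ from the true ones. So it is drawn with probability at least $\eta^2/(SW^h\Lambda^2)$, which proves (i). ∎

### 4.2 Losing one center

Consider the following layout, listed from the heaviest rank to the lightest. Only $Z$ is dust.
$$B^\pm=(0,\pm5),\qquad Q^\pm=(4,\pm4),\qquad P=(4,1),\qquad Z=(-100,0).$$
The script is $P,P$. The first center is at the origin, and all comparisons below are between squared distances.

The first draw takes $P$, $Q^+$ (as $9<32$) and $Q^-$ (as $25<32$). It takes neither $B^+$ (as $32>25$), nor $B^-$, nor $Z$. The new center moves to $(4,0)$, and the assignment is stable.

The second draw takes $P$ and $Q^+$ (as $9<16$), but not $Q^-$ (as $25>16$). The two newer centers move to $Q^+$ and $Q^-$. From there they take $B^+$ and $B^-$ simultaneously (as $17<25$), while $P$ stays with $Q^+$. The center at the origin is left with $Z$ alone. The three centers move to $B^+$, $B^-$ and $Z$, and the assignment is stable. Thus the script is clean.

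*Proof of Theorem 1.1(a).* On $\mathcal X_N$, the algorithm reaches this last assignment with probability at least $p$. From then on, one center lies at $Z$, and all the others lie in the convex hull of the main sites. This hull has diameter 10 and is at distance 100 from $Z$, so the center at $Z$ never gains a main site.

With five centers, only four serve the five main sites. Hence $\phi_5\ge aN$, while $0<\mathrm{OPT}_5\le b$. Now let $N$ grow. ∎

*Proof of Theorem 1.1(b).* Let $k=5g$, and fix $N$ with $aN>Rgb$. Take $g$ copies of $\mathcal X_N$, translating the $i$th by $(L^i,0)$. Then $0<\mathrm{OPT}_k\le gb$.

We claim that, with probability tending to 1 as $L\to\infty$, the first $g$ centers end at the centroids of the $g$ copies. Suppose that copies $1,\dots,i$ share one center at their centroid, where $i\ge2$, and each later copy has its own. This holds initially with $i=g$. In units of $L^i$, the copies before $i$ tend to 0, copy $i$ tends to 1, the shared center tends to $1/i$, and the other centers tend to infinity. With probability tending to 1, the next draw lies in one of the first $i$ copies. Whether it lies near 0 or near 1, the next assignment separates copy $i$ from the earlier copies, and this assignment is stable. The claim follows by induction. Choose $L$ so that it fails with probability at most $e^{-pg/8}$.

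After this stage the copies do not interact. Each draw selects a copy and performs one round inside it. We may therefore generate the runs of the copies independently in advance. Call a copy *spoiled* if its run begins with the script. By the Chernoff bound, more than $pg/2$ copies are spoiled, except with probability $e^{-pg/8}$.

To have potential below $aN$, every copy needs five centers, and every spoiled copy needs six. So $\phi_t\ge aN$ for all $t\le(5+p/2)g$, and we may take $c=p/40$. ∎

### 4.3 Losing exponentially many centers

To reuse this mechanism, we build a binary counter with $r$ digits. A digit that is on has two centers. Switching it on makes all lower digits lose theirs.

Take orthonormal vectors $\alpha_i,\beta_i,\gamma_i$ for $1\le i\le r$, together with $\beta_{r+1}$ and $\zeta$. The main sites are the origin and, for $1\le i\le r$ and signs $\sigma,\tau$,
$$B_i^{\sigma,\tau}=3\sigma\gamma_i+7\tau\sum_{l=i+1}^{r+1}\beta_l,\qquad Q_i^\sigma=\alpha_i+\sigma(\beta_i+\gamma_i),\qquad P_i=\alpha_i+\tfrac1{10}\gamma_i .$$
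There are $7r+1$ of them. From heaviest to lightest, the ranks are the origin, the four sites $B_r$, and so on down to the four sites $B_1$, then all sites $Q$, and then all sites $P$.

Define sequences of digits by $\Sigma_0=\emptyset$ and $\Sigma_i=(\Sigma_{i-1},i,\Sigma_{i-1})$. Start with all digits off, and follow $\Sigma_r$, where the entry $i$ switches digit $i$ on and all lower digits off. By induction, a digit is always off when its entry is reached. There are $2^r-1$ entries, and all digits end on.

Each time a digit $i$ goes from on to off, we create two dust sites, of *types* $(i,+)$ and $(i,-)$. This gives $M=2(2^r-1-r)$ dust sites, which we number chronologically. If the $s$th has type $(i,\sigma)$, we place it at
$$Z_s=3\sigma\gamma_i+\lambda_s\zeta,\qquad\lambda_s=3^{M-s+2}.$$
Each dust site has its own rank, with earlier sites heavier. The script is obtained from $\Sigma_r$ by replacing each entry $i$ with $P_i,P_i$.

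**Lemma 4.2.** *This script is clean, and at the end of its ideal run, $P_1$ shares a cell with the origin.*

*Proof.* We show by induction that, between entries, the centers are as follows: one at the origin, two at $\pm3\gamma_i$ for each digit $i$ that is on, and one at each dust site created so far. Call the remaining dust sites *free*.

The center at the origin never moves, and a dust site with a center on it is assigned to that center. Define the *score* of a site $x$ for a center $c$ as
$$\|x\|^2-\|x-c\|^2=2\langle x,c\rangle-\|c\|^2 .$$
Each site goes to the center of highest score, and the center at the origin always scores 0.

A center at $Z_s$ scores at most $9-\lambda_s^2<0$ on main sites. Since later dust has $\lambda_{s'}\le\lambda_s/3$, it scores at most $9-\lambda_s^2/3<0$ on free dust. Such a center therefore keeps only its own site. For the other positions that occur, the table lists every nonnegative score on main sites and free dust.

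| Center | Sites (score) |
|---|---|
| $P_i$ | $P_i$ (1.01), $Q_i^+$ (1.19), $Q_i^-$ (0.79) |
| $\alpha_i$ | $P_i$, $Q_i^+$, $Q_i^-$ (1 each) |
| $Q_i^\sigma$ | $Q_i^\sigma$, $B_i^{\sigma,\pm}$, dust of type $(i,\sigma)$ (3 each); $B_l^{\pm,\sigma}$ for $l<i$ (11 each) |
| $3\sigma\gamma_i$ | $B_i^{\sigma,\pm}$, dust of type $(i,\sigma)$ (9 each) |

The mean of $B_i^{\sigma,+}$ and $B_i^{\sigma,-}$ is $3\sigma\gamma_i$, so the claimed configurations are stable.

Now consider an entry $i$. The first draw at $P_i$ takes $P_i,Q_i^+,Q_i^-$. The new center moves to $\alpha_i$ and keeps this cell. The second draw takes $P_i$ and $Q_i^+$, leaving $Q_i^-$ behind. The two centers therefore move to $Q_i^+$ and $Q_i^-$.

In the next assignment, these two centers take all sites $B_i$ and, since $11>9$, all sites $B_l$ with $l<i$. The heaviest sites in the cell of $Q_i^\sigma$ are $B_i^{\sigma,\pm}$, so that center moves to $3\sigma\gamma_i$. Meanwhile, a center at $3\sigma\gamma_l$ with $l<i$ is left with exactly the free dust of type $(l,\sigma)$. It moves to the heaviest such site, which is the one created for this entry. Higher digits are unaffected.

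The centers now form the next claimed configuration. No tie or empty cell has occurred. In every claimed configuration, $P_1$ is assigned to the center at the origin. ∎

*Proof of Theorem 1.1(c).* Put $r=\lfloor(k-1)/7\rfloor\ge3$. The layout has at most $k$ main sites and, as $M\ge8$, more than $k$ sites in all. So $0<\mathrm{OPT}_k\le b$ on $\mathcal X_N$.

The script ends with $2^{r+1}-1$ centers, and $2^{r+1}\ge2^{k/7}$. As $\phi_t$ is nonincreasing in $t$, Lemmas 4.1 and 4.2 give $E[\phi_t]\ge paN$ for all $t<2^{k/7}$. Now let $N$ grow. ∎

### 4.4 The factor 2

**Theorem 4.1.** *For every $t$ and every $\delta>0$, some data set has $\Pr[\phi_t\ge(2-\delta)\mathrm{OPT}_2]\ge1-\delta$.*

*Proof.* Take orthonormal vectors $v_0,\dots,v_q$ with $q>t$, and let $0<\theta<1$. The data consist of $W$ copies of the origin and the points $x_i=\theta v_0+v_i$ for $1\le i\le q$. Then $\mathrm{OPT}_2\le q-1$.

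The center serving the origin is within $O(q/W)$ of it. As $W\to\infty$, the probability of ever drawing the origin therefore tends to 0. For large $W$, a center drawn at $x_i$ takes no other point, because $\|x_l-x_i\|^2=2>1+\theta^2=\|x_l\|^2$. Hence $\phi_t$ tends in probability to $(q-t+1)(1+\theta^2)$. Take $q$ large and $\theta$ close to 1. ∎

## 5 Generalizations

Global k-means++ draws several candidates, runs Lloyd's method for each, and keeps the best outcome. This is a round, so Theorem 3.1 applies as it stands. Parts (a) and (c) of Theorem 1.1 also persist for any fixed number $\ell$ of independent candidates, with $c$ depending on $\ell$. Indeed, all the candidates follow the script with probability at least $p^\ell$.

There are two deterministic algorithms in [12], both starting from the centroid. *Global k-means* tries every data point as the new center, runs Lloyd's method for each, and keeps the best outcome. *Fast global k-means* adds the data point that lowers $\phi$ the most, and then runs Lloyd's method.

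**Theorem 5.1.** *For every data set, every $k$ and every $0<\varepsilon\le1$, both algorithms reach potential at most $(2+\varepsilon)\mathrm{OPT}_k$ with $O(k\log(2/\varepsilon))$ centers.*

*Proof.* In Section 3, a round was shown to be good in one of two ways. Either a Lloyd iteration sufficed whichever point was added, or some data point lowered the potential enough by itself. For both algorithms, every round is therefore good. At most $G$ early or late rounds can occur. ∎

Finally, we can avoid extra centers by allowing exchanges. A *swap round* starts from $k$ centers $\mathcal C$ and makes a $D^2$ draw $x$. It considers the result of one Lloyd iteration from $\mathcal C$, and the $k$ results of replacing one center by $x$. It ends with any $k$ centers at least as good as all of these. For example, from a fixed point of Lloyd's method, we may make the best exchange if it helps and then run Lloyd's method again.

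**Theorem 5.2.** *There are absolute constants $K,c'>0$ such that, from any $k$ centers, the potential after $t\ge Kk$ swap rounds exceeds $27\,\mathrm{OPT}_k$ with probability at most $e^{-c't}$.*

*Proof.* We use the pairing of Arya et al. [4] and the reassignment bound of Kanungo et al. [10]. Take an optimal clustering with $j\le k$ nonempty clusters. For each cluster $A$, let $\kappa(A)$ be a center of $\mathcal C$ nearest to $\mu_A$, and say that it *captures* $A$.

If $\kappa(A)$ captures only $A$, put $c_A=\kappa(A)$. Suppose $q$ clusters remain. At least $q$ centers are still unused, and at most $q/2$ of them capture anything. So we can give each remaining cluster a center $c_A$ that captures nothing, using each center at most twice.

For $y\in A$, put $\rho(y)=\|y-\kappa(A)\|^2-D(y)^2\ge0$. Let $R_A$ be the sum of $\rho$ over the cell of $c_A$. By Lemma 2.1 and (3.1), whose proof holds for any $j$,
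$$\sum_AR_A\le2\Big(\mathrm{OPT}_j+\sum_A|A|\,D(\mu_A)^2-\phi\Big)\le4\,\mathrm{OPT}_j+4\sqrt{\phi\,\mathrm{OPT}_j}.$$

Replacing $c_A$ by a point $x\in A$ lowers the potential by at least $g_A(x)-R_A$. To see this, serve $A$ from $x$. Any other point in the cell of $c_A$ lies in some cluster $B\ne A$, and we serve it from $\kappa(B)\ne c_A$.

We now check Lemma 3.4 for early swap rounds. The cases that use Lemma 3.2 hold with $\mathcal C'=\mathcal C$. In the remaining case, (3.2) becomes
$$\sum_{A\text{ crowded}}\big(\phi(A)-2V(A)-R_A\big)\ge\Big(\frac12-\frac{15}{400}-\frac4{20}\Big)\phi\ge\frac\phi4 ,$$
and Lemma 3.1 gives the same conclusion as before. So each early round is good with probability at least $1/256$, and at most $196k$ of them are good.

When $27\,\mathrm{OPT}_k<\phi\le400\,\mathrm{OPT}_k$, we use all clusters of an optimal $k$-clustering. Then
$$\sum_A\big(\phi(A)-2V(A)-R_A\big)\ge\Big(1-\frac6{27}-\frac4{\sqrt{27}}\Big)\phi\ge\frac\phi{200}.$$
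By Lemma 3.1, with constant probability the round lowers the potential by at least $\phi/(400k)$. This can happen only $O(k)$ times in the given range. The Chernoff bound finishes the proof as in Theorem 3.1. ∎

## 6 Conclusion and future work

The order of the two phases of k-means++ matters. Running Lloyd's method between the draws can waste a constant fraction of the centers with high probability, and exponentially many with positive probability. Even so, a draw and a Lloyd iteration together make enough progress from any clustering that $O(k)$ rounds suffice with high probability.

Several questions remain. Our constants are far apart, and we have run no experiments, so the true number of extra centers may be much smaller than Theorem 3.1 suggests. We do not know whether any function of $k$ centers gives a bounded expected ratio. Our lower bounds also depend on unlucky draws, and they leave open the ratio of deterministic global k-means with exactly $k$ centers.
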